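# A Fourth-Root Guarantee for Two-Stage Distributionally Robust Linear Programs through Forecast Revision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage distributionally robust optimization (DRO) is intractable, so applications rely on approximations. We ask how accurate an efficient approximation can be. We study expected-cost linear programs with complete recourse, a bounded first stage, $M$ recourse variables, and $N$ uncertain right-hand-side parameters with unrestricted support. The ambiguity set is given by means and variances, by a mean and a covariance bound, or by a 2-Wasserstein ball.

We give a randomized polynomial-time algorithm whose decision costs no more than the optimum of the problem with uncertainty inflated by $O((N\log MN)^{1/4})$. It therefore approximates the cost of uncertainty within a factor $O(\sqrt{N\log MN})$. The algorithm sends a random forecast to the operations team and builds stress scenarios from the recourse plans it receives. Under the randomized exponential time hypothesis, both bounds are optimal up to polylogarithmic factors on instances of size quasi-polynomial in $N$. The same fourth-root threshold holds for the Euclidean radius of a projected polytope. It also holds for estimating the large-market cost of uncertainty in the risk-neutral model of Lin, Long, Nguyen and Qi.

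## 1. Introduction

A firm that buys components or capacity before it observes demand must decide how much protection to pay for. Often it knows only a few moments of demand, or a sample that it does not fully trust. Distributionally robust optimization responds by minimizing the worst expected cost over all distributions consistent with this information (Kuhn et al. 2025).

Recourse makes the model hard. Bertsimas et al. (2010) proved NP-hardness under mean–covariance information when the right-hand side is uncertain. Hanasusanto and Kuhn (2018) reformulated the 2-Wasserstein problem as a copositive program. Decision rules are tractable and are exact for special structures (Bertsimas et al. 2019, Long et al. 2024). In some cases a single stochastic program reproduces the robust decision or value (Das et al. 2021, Aigner et al. 2026). These results leave open what can be guaranteed for a general recourse problem.

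Lin et al. (2024) proposed to divide the work between two teams. A forecasting team sends a simple distribution, and an operations team optimizes against it. They proved that a two-point forecast earns a fraction of the optimal profit that tends to one as the market grows. They also showed that the mean alone meets this criterion, because the deterministic profit dominates in the limit. A finer comparison must use the *cost of uncertainty*, the excess of the worst-case cost over the deterministic optimum. We ask how close to the least cost of uncertainty any efficient procedure can come, whether or not it is decentralized.

The question leads to the problem of finding the point of a polytope of shadow prices that is farthest from the origin. For convex bodies in $\mathbb R^N$ given by an oracle, the best polynomial-time factor has order $\sqrt{N/\log N}$, even with randomization (Brieden et al. 2001). For explicit polytopes, constant factors are NP-hard (Brieden 2002). A factor $O(\sqrt{\log M})$ is available when the $M$ defining inequalities are centrally symmetric (Nemirovski et al. 1999). We know of no earlier polynomial improvement on the oracle bound for general explicit polytopes. A fourth root does appear in robust covering problems over the nonnegative part of a ball (Bertsimas and Bidkhori 2015, Ben-Tal et al. 2020). Those guarantees concern total cost and use monotonicity, which we do not assume.

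Our algorithm passes the oracle bound by using more of the operations team's output. An oracle reveals the cost and the shadow prices of a scenario. The operations team also knows its *recourse plan*. For each activity, we average the random scenarios with weights equal to the level of that activity. We show that either the random scenarios or the reversed averages expose a large risk.

**Contributions.**

- We approximate the radius of a projection of a polytope with $M$ inequalities within $O((N\log MN)^{1/4})$ (Theorem 1).
- We obtain the same factor, as an inflation of the uncertainty, for two-stage DRO with complete recourse and unrestricted support. This covers moment-based and Wasserstein ambiguity (Theorems 2 and 5). The cost of uncertainty is then approximated within $O(\sqrt{N\log MN})$. The oracle bound would give $O(N/\log N)$.
- Under the randomized exponential time hypothesis, we prove that these exponents cannot be improved, either for estimating the optimal value or for finding a decision (Theorems 1, 3 and 5). The hard instances have size quasi-polynomial in $N$.
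- We return to the risk-neutral model of Lin et al. (2024), with nonnegative demand and a bounded first stage. Under the same hypothesis, the best efficient approximation factor for its large-market cost of uncertainty is $N^{1/4}$, up to logarithms of the instance size (Theorem 4).

Section 2 sets up the model, and Section 3 presents the forecast revision. Sections 4 and 5 treat moment-based and Wasserstein ambiguity. Section 6 concludes. All proofs are in Appendix A.

**Notations.** The norm $\|\cdot\|$ is Euclidean, $a\circ b$ is the elementwise product, and $\log$ has base two. A sign vector has all entries $\pm1$. All data are rational, and "polynomial" refers to the binary input length. Randomized algorithms must succeed with probability at least $2/3$.

## 2. Preliminaries

**Definition 1 (Projected polytope).** A *projected polytope with $M$ inequalities* is the affine image of a bounded polyhedron defined by $M\ge1$ inequalities and any number of equations. The polyhedron and the map are given explicitly. The radius of such a set $P$ is $\rho(P)=\max_{w\in P}\|w\|$, with $\rho(\emptyset)=0$.

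A decision $x$ is chosen from a nonempty polytope $\mathcal X$ before $d\in\mathbb R^N$ is observed. The total cost is

$$F(x,d)=\max\{r+u^\top x+w^\top d:\ (r,u,w)\in\Pi\},\tag{1}$$

where $\Pi$ is a nonempty projected polytope with $M$ inequalities. By linear programming duality, (1) describes exactly the finite-valued two-stage linear programs with right-hand-side uncertainty and complete recourse. The inequalities correspond to the nonnegative recourse variables.

We index each ambiguity set by an inflation factor $\alpha\ge0$. The actual problem has $\alpha=1$.

**Assumption 1 (Ambiguity sets).** The set $\mathcal A_\alpha$ consists of all distributions on $\mathbb R^N$ that satisfy one of the following specifications.

(a) The mean is $\mu$, and coordinate $j$ has variance at most $\alpha^2\sigma_j^2$. Here we put $R=\operatorname{diag}(\sigma)$.

(b) The mean is $\mu$, and the covariance matrix is at most $\alpha^2RR^\top$ for a given $N\times N$ matrix $R$.

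(c) The 2-Wasserstein distance to a given empirical distribution is at most $\alpha\varepsilon$.

Define

$$\mathrm{Obj}_\alpha(x)=\sup_{\mathbb P\in\mathcal A_\alpha}\mathbb E_{\mathbb P}[F(x,\tilde d)],\qquad \mathrm{OPT}_\alpha=\min_{x\in\mathcal X}\mathrm{Obj}_\alpha(x),\qquad V_0=\mathrm{OPT}_0 .$$

In cases (a) and (b), $V_0$ is the deterministic optimum. In case (c), it is the sample-average optimum. The cost of uncertainty of $x$ is $\mathrm{Obj}_1(x)-V_0\ge0$.

**Definition 2 (Approximation).** Let a tolerance $\delta>0$ be part of the input. A *$\gamma$-approximate decision* is an $x\in\mathcal X$ with

$$\mathrm{Obj}_1(x)\le V_0+\gamma(\mathrm{OPT}_1-V_0)+\delta .$$

A *$\gamma$-approximate estimate* is a number between $\mathrm{OPT}_1$ and this right-hand side.

**Lemma 1 (Effect of inflation).** For $\alpha\ge1$, we have $\mathrm{OPT}_\alpha-V_0\le\alpha^2(\mathrm{OPT}_1-V_0)$.

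Only our lower bounds use the next assumption.

**Assumption 2 (Randomized exponential time hypothesis).** For some $c>0$, no randomized algorithm decides 3SAT on $n$ variables in time $O(2^{cn})$.

## 3. Forecast Revision via Recourse Plans

Let $P\subset\mathbb R^N$ be a nonempty projected polytope with $M$ inequalities. When $P$ is a set of shadow prices, maximizing $\zeta^\top w$ over $P$ amounts to solving a recourse problem for the demand shock $\zeta$. The optimal multipliers form the recourse plan. Put $T=40N^2(M+1)$ and proceed as follows.

1. **Forecast.** Draw independent uniform sign vectors $\zeta_1,\dots,\zeta_T\in\mathbb R^N$, and set $\zeta_{T+t}=-\zeta_t$.
2. **Operate.** For $t\le 2T$, compute $W_t=\max_{w\in P}\zeta_t^\top w$, a maximizer, and optimal multipliers $y_{t1},\dots,y_{tM}\ge0$. Put $W=\max_tW_t$ and $y_{t0}=W-W_t$.
3. **Revise.** For each $i\in\{0,\dots,M\}$ with $Y_i=\sum_ty_{ti}>0$, form the stress scenario
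$$v_i=-\frac1{Y_i}\sum_{t=1}^{2T}y_{ti}\,\zeta_t .$$
4. **Operate again.** Maximize each $v_i^\top w$ over $P$. Return the longest maximizer found in steps 2 and 4.

**Theorem 1 (Radius).**

(i) With probability at least $2/3$, the procedure returns $w\in P$ with $\|w\|\ge\rho(P)/\alpha_0$, where $\alpha_0^2=8\sqrt{N\ln(30T)}$.

(ii) Under Assumption 2, no randomized polynomial-time algorithm approximates $\rho(P)$ within $N^{1/4}/\log^5N$ for all large $N$. This holds even for inputs of size at most $2^{\log^9N}$.

The exponent comes from a trade-off in $W$. Step 2 finds a point of length at least $W/\sqrt N$. We show that step 4 finds a point of length about $\rho(P)^2/W$, so the product of the two bounds does not depend on $W$. The second bound uses the factorization of slacks due to Yannakakis (1991). It also uses the following standard type of estimate, which we need again for the lower bound.

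**Lemma 2 (Flat averages are short).** Let $\zeta_1,\dots,\zeta_T$ be independent uniform sign vectors in $\mathbb R^N$, for any $T,N\ge1$. With probability at least $1-10^{-N}$, every $p\in\mathbb R^T$ with $\|p\|_1\le1$ and $\|p\|_\infty\le1/N$ satisfies $\|\sum_tp_t\zeta_t\|^2\le4\ln(30T)$.

## 4. Approximations for Moment-Based Ambiguity Sets

### 4.1. A Guarantee and Its Limit

**Theorem 2 (Guarantee).** Suppose that Assumption 1(a) or 1(b) holds. For some $\alpha=O((N\log(2MN))^{1/4})$, a randomized polynomial-time algorithm returns $x\in\mathcal X$ and a number $U$ with

$$\mathrm{Obj}_1(x)\le U\le\mathrm{OPT}_\alpha+\delta .$$

In particular, $x$ is an $\alpha^2$-approximate decision and $U$ is an $\alpha^2$-approximate estimate.

**Theorem 3 (Hardness).** Suppose that Assumption 2 holds, and fix case (a) or (b). Let $\gamma=\sqrt N/\log^{10}N$. No randomized polynomial-time algorithm returns a $\gamma$-approximate decision for all large $N$, and none returns a $\gamma$-approximate estimate. This holds even for inputs of size at most $2^{\log^9N}$.

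On inputs of this size, the two theorems differ by a polylogarithmic factor in $N$. By Lemma 1, Theorem 3 also rules out the inflation factor $N^{1/4}/\log^5N$ in Theorem 2. It applies to every efficient method, including decision rules, semidefinite relaxations and designed forecasts.

### 4.2. Proof Outline for Theorems 2 and 3

#### 4.2.1. An Upper Bound

For $\pi=(r,u,w)\in\Pi$, write $\omega=R^\top w$ and $\ell_x(\pi)=r+u^\top x+w^\top\mu$. For $\theta=(x,a,\Lambda)$ with $\Lambda\succ0$, define

$$\phi_\alpha(\theta;\pi)=\operatorname{tr}\Lambda+\ell_x(\pi)+\frac{\alpha^2}4(\omega-a)^\top\Lambda^{-1}(\omega-a),\qquad \Phi_\alpha(\theta)=\max_{\pi\in\Pi}\phi_\alpha(\theta;\pi).$$

Both functions are convex in $\theta$. Fix $\delta'>0$ and a bound $\bar\omega\ge1$ on $\|\omega\|$ of polynomial bit length. Let $\mathcal B$ be the set of pairs $(a,\Lambda)$ with $\|a\|\le\bar\omega$ and $\delta'I\preceq\Lambda\preceq(\alpha\bar\omega+2\delta')I$. In case (a), we also require $\Lambda$ to be diagonal.

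For a distribution $\nu$ on the vertices of $\Pi$, let $C_\nu$ be the covariance matrix of $\omega$ in case (b), and its diagonal part in case (a). Put $S(\nu)=\operatorname{tr}C_\nu^{1/2}$. The next result is a form of classical moment duality; compare Natarajan et al. (2009) and Bertsimas et al. (2010).

**Proposition 1 (Duality).** For every $x\in\mathcal X$,

$$\mathrm{Obj}_\alpha(x)=\max_\nu\{\mathbb E_\nu[\ell_x]+\alpha S(\nu)\}.\tag{2}$$

Moreover, $\mathrm{Obj}_\alpha(x)\le\Phi_\alpha(x,a,\Lambda)$ for all $a$ and all $\Lambda\succ0$ (diagonal in case (a)), and $\min_{\mathcal B}\Phi_\alpha(x,\cdot,\cdot)\le\mathrm{Obj}_\alpha(x)+N\delta'$.

Evaluating $\Phi_1$ is hard, but Theorem 1 provides a substitute.

**Proposition 2 (Approximate separation).** Let $\ell$ be affine. Let $Q(\pi)=z(\pi)^\top\Lambda^{-1}z(\pi)$, where $z$ is an affine map into $\mathbb R^N$ and $\Lambda\succ0$. Let $\alpha=\lceil2\alpha_0\rceil$, with $\alpha_0$ evaluated for $M+1$ inequalities. In randomized polynomial time, and with exponentially small failure probability, one can find $\hat\pi\in\Pi$ with

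$$\ell(\hat\pi)+\alpha^2Q(\hat\pi)\ge\max_\Pi(\ell+Q)-\delta' .$$

Theorem 2 follows by running the ellipsoid method with this oracle. Approximate separation of this kind is a known device; Linhares and Swamy (2019) use it for DRO.

#### 4.2.2. A Lower Bound

We encode a formula as a polytope whose radius reveals whether the formula is satisfiable. Random groups of clauses with a covering property come from Zuckerman (1996) and Dinur and Manurangsi (2018). We combine them with the relaxation of Sherali and Adams (1990) and a random projection. Fix $\eta>0$. Call a 3CNF formula *$\eta$-unsatisfiable* if every assignment violates at least a fraction $\eta$ of its clauses.

**Proposition 3 (Gap polytope).** Let $\psi$ be a 3CNF formula with $m$ clauses, where $m$ is large. Put $J=2^{\lceil m^{1/10}\rceil}$ and $N=J^2$. In randomized time $2^{O(m^{4/5}\log m)}$, one can construct a possibly empty projected polytope $P_\psi\subseteq[-1,1]^N$ with two properties.

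(i) If $\psi$ is satisfiable, then $P_\psi$ contains a sign vector.

(ii) If $\psi$ is $\eta$-unsatisfiable, then $\rho(P_\psi)^2\le mJ$ with probability at least $1-2^{-m}$.

Next we let the firm divide a protection budget among several such polytopes. Let $h_1,\dots,h_N$ be the rows of a Hadamard matrix. Given projected polytopes $P_i\subseteq[-1,1]^N$ and $x\ge0$, define

$$F(x,d)=\max\Big\{0,\ \max_{i,\,j,\,w\in P_i}\ \big|(h_j\circ w)^\top d\big|-N(1+x_i)\Big\}.\tag{3}$$

**Proposition 4 (Protection problem).** Suppose that $\mathcal A_0$ consists of the point mass at zero. Suppose also that $\mathcal A_1$ contains every distribution with mean zero and covariance $I$, and that all its members satisfy $\mathbb E\|\tilde d\|^2\le N$. Then $V_0=0$ for the cost (3), and

$$\mathrm{Obj}_1(x)\le\max_i\frac{\rho(P_i)^2}{4(1+x_i)} .$$

If $P_i$ contains a sign vector, then $\mathrm{Obj}_1(x)\ge N/(4(1+x_i))$.

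When exactly one polytope comes from a satisfiable formula, a good decision must give it more than an average share of the budget. This lets us discard half of the candidate formulas. Repeating the step solves 3SAT faster than Assumption 2 allows.

### 4.3. Large Markets

Lin et al. (2024) study the cost

$$c^\top x+\min\{-p^\top y:\ Ay\le x,\ Hy\le d,\ y\ge0\}.$$

The data $c,p,A,H$ are nonnegative, and each column of $H$ has one nonzero entry. At scale $k$, the decision lies in $\mathcal X(kb)=\{x\ge0:Gx\le kb\}$, where $b\ge0$. Demand is *nonnegative*, with mean $k\mu$ and standard deviations at most $k^{s/2}\sigma$, for some $s\in[1,2)$.

We take the risk measure to be the expectation. Write $\mathrm{Obj}^+_k$ and $\mathrm{OPT}^+_k$ for the worst-case cost and its minimum. Let $V$ be the deterministic optimum at $k=1$.

**Theorem 4 (Large markets).** Suppose that $\mathcal X(b)$ is bounded and $\mu>0$. Let $\alpha$ be as in Theorem 2, with $M=\dim y+2\dim x+2N$. There are constants $\Gamma\ge0$ and $C$, with $\log C$ polynomial in the input size, such that the following hold.

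(i) $\mathrm{OPT}^+_k=kV+\Gamma k^{s/2}+O(k^{s-1})$ as $k\to\infty$.

(ii) Given the scaled data, a randomized polynomial-time algorithm returns $x^{(k)}$ with
$$\mathrm{Obj}_k^+(x^{(k)})\le kV+\alpha\Gamma k^{s/2}+C\alpha^2k^{s-1}+\delta .$$

(iii) A number in $[\Gamma,\alpha\Gamma+\delta]$ can be computed in randomized polynomial time. Under Assumption 2, the factor $\alpha$ here cannot be replaced by $N^{1/4}/\log^5N$ for all large $N$, even on inputs of size at most $2^{\log^9N}$.

Since $k^{s-1}=o(k^{s/2})$, the factor $\alpha^2$ of Theorem 2 improves to $\alpha$ in large markets when $\Gamma>0$. In this restricted model, our lower bound concerns the estimation of $\Gamma$ only.

## 5. Approximations for Data-driven Wasserstein Ambiguity Sets

The dual of a 2-Wasserstein problem contains one quadratic maximization for each sample, and Proposition 2 applies to each of them. The ball of radius $\sqrt N$ around the point mass at zero also satisfies the hypotheses of Proposition 4.

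**Theorem 5 (Guarantee and hardness, Wasserstein DRO).** Theorems 2 and 3 hold under Assumption 1(c). The hardness holds even with a single sample.

Thus one can efficiently find a decision whose worst-case cost at radius $\varepsilon$ is at most the optimal cost at radius $O((N\log MN)^{1/4})\,\varepsilon$, up to the tolerance $\delta$.

## 6. Conclusion

Recourse plans carry information that costs and shadow prices do not. Feeding them back into the forecast lowers the required inflation of uncertainty from about $N^{1/2}$ to about $N^{1/4}$. Under the randomized exponential time hypothesis, no efficient method lowers the exponent further.

The results have three limits. Our algorithm uses polynomially many exchanges between the teams, so it is not a one-shot mechanism, and we have not tested it numerically. The hard instances have quasi-polynomially many recourse variables, and we do not know whether the lower bound persists when $M$ is polynomial in $N$. Finally, we handle support constraints only in the large-market regime.

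## Appendix A. Proofs of Technical Results

### A.1. Proofs for the Upper Bounds

**Proof of Lemma 1.** Let $\mathbb P_0$ be the only member of $\mathcal A_0$. If $\mathbb P\in\mathcal A_\alpha$, then $\alpha^{-2}\mathbb P+(1-\alpha^{-2})\mathbb P_0\in\mathcal A_1$. In case (c), this follows from convexity of the squared Wasserstein distance. Hence

$$\mathrm{Obj}_\alpha(x)-\mathrm{Obj}_0(x)\le\alpha^2\big(\mathrm{Obj}_1(x)-\mathrm{Obj}_0(x)\big).$$

Add the inequality $\mathrm{Obj}_0(x)-V_0\le\alpha^2(\mathrm{Obj}_0(x)-V_0)$ and minimize over $x$. ∎

**Proof of Lemma 2.** By convexity, it suffices to consider the extreme points $p$. Each has $\min\{N,T\}$ nonzero entries, all equal to $\pm1/N$. There are thus at most $(2T)^N$ of them.

Fix one, and put $X=\sqrt N\sum_tp_t\zeta_t$. The coordinates of $X$ are independent and satisfy $\mathbb E e^{\lambda X_j}\le e^{\lambda^2/2}$. With $Z$ an independent standard normal variable,

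$$\mathbb E e^{X_j^2/4}=\mathbb E e^{X_jZ/\sqrt2}\le\mathbb E e^{Z^2/4}=\sqrt2 .$$

By Markov's inequality, $\|X\|^2>4N\ln(30T)$ has probability at most $(\sqrt2/(30T))^N$. A union bound gives failure probability at most $(2\sqrt2/30)^N\le10^{-N}$. ∎

**Proof of Theorem 1(i).** Fix $a\in P$ with $\|a\|=\rho=\rho(P)$. We may assume $\rho>0$. The variable $(\zeta_t^\top a)^2$ has mean $\rho^2$ and variance at most $2\rho^4$. By Chebyshev's inequality,

$$\sum_{t=1}^{2T}(\zeta_t^\top a)^2\ge T\rho^2\tag{4}$$

with probability at least $1-8/T\ge0.9$. Assume that (4) and the conclusion of Lemma 2 hold. Together they have probability at least $0.8$.

The sample is symmetric, so $|\zeta_t^\top w|\le W$ for all $t$ and all $w\in P$. We also have $0<W\le\sqrt N\rho$. Step 2 finds a point $w'$ with

$$\|w'\|\ge W/\sqrt N.\tag{5}$$

Take any point of the underlying polyhedron. Let $w$ be its image and $q_1,\dots,q_M\ge0$ its slacks, and put $q_0=1$. Linear programming duality gives $W_t-\zeta_t^\top w=\sum_{i\ge1}y_{ti}q_i$. Therefore

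$$W-\zeta_t^\top w=\sum_{i=0}^My_{ti}q_i\qquad\text{for all }t.\tag{6}$$

Inequalities whose slack vanishes identically do not contribute to (6), and we ignore them. Rescaling an inequality does not change $v_i$, so we may assume that every other slack has maximum one. Evaluating (6) at a point with $q_i=1$ gives $0\le y_{ti}\le2W$.

Now let $q$ be the slacks of a preimage of $a$. Sum (6) over $t$, first as it stands and then after multiplying by $-\zeta_t^\top a$. Since $\sum_t\zeta_t=0$, we obtain

$$\sum_iq_iY_i=2TW,\qquad \sum_iq_iY_i\,v_i^\top a=\sum_t(\zeta_t^\top a)^2\ge T\rho^2,\tag{7}$$

where indices with $Y_i=0$ are omitted.

Call $i$ *frequent* if $Y_i\ge2WN$. Since $|v_i^\top a|\le W$, the other indices contribute to the second sum in (7) at most

$$(M+1)\cdot2WN\cdot W\le2(M+1)N^2\rho^2\le T\rho^2/2 .$$

The frequent indices thus contribute at least $T\rho^2/2$, and their total weight is at most $2TW$. So some frequent $i$ has $v_i^\top a\ge\rho^2/(4W)$.

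For this $i$, write $v_i=\sum_{t\le T}p_t\zeta_t$ with $p_t=(y_{T+t,i}-y_{ti})/Y_i$. Then $\|p\|_1\le1$ and $\|p\|_\infty\le2W/Y_i\le1/N$. Lemma 2 gives $\|v_i\|\le2\sqrt{\ln(30T)}$. The maximizer $w''$ of $v_i^\top w$ therefore satisfies

$$\|w''\|\ge\frac{v_i^\top a}{\|v_i\|}\ge\frac{\rho^2}{8W\sqrt{\ln(30T)}} .$$

Multiplying by (5) gives $\|w'\|\,\|w''\|\ge\rho^2/\alpha_0^2$. The longer of the two points has length at least $\rho/\alpha_0$. ∎

**Proof of Proposition 1.** Let $D(x)$ be the right-hand side of (2). The members of $\mathcal A_\alpha$ are the laws of $\mu+\alpha R\xi$, where $\xi$ has mean zero. In case (a), the variances of $\xi$ are at most one. In case (b), its covariance is at most $I$.

Given $\nu$, take $\xi=C_\nu^{-1/2}(\omega-\mathbb E_\nu\omega)$, using the pseudoinverse. This $\xi$ is admissible, and $\mathbb E[\omega^\top\xi]=S(\nu)$. Since $F(x,\mu+\alpha R\xi)\ge\ell_x(\pi)+\alpha\omega^\top\xi$, we get $\mathrm{Obj}_\alpha(x)\ge D(x)$.

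For every $\xi$, completing the square gives

$$\alpha\omega^\top\xi\le\alpha a^\top\xi+\xi^\top\Lambda\xi+\frac{\alpha^2}4(\omega-a)^\top\Lambda^{-1}(\omega-a).$$

Admissible $\xi$ satisfy $\mathbb E[\xi^\top\Lambda\xi]\le\operatorname{tr}\Lambda$. Hence $\mathrm{Obj}_\alpha(x)\le\Phi_\alpha(x,a,\Lambda)$.

The function $\phi_\alpha$ is convex in $\pi$, so its maximum is attained at a vertex. The minimax theorem gives $\min_{\mathcal B}\Phi_\alpha=\max_\nu\min_{\mathcal B}\mathbb E_\nu[\phi_\alpha]$. For a given $\nu$, choose $a=\mathbb E_\nu\omega$ and $\Lambda=\frac\alpha2C_\nu^{1/2}+\delta'I$. This pair lies in $\mathcal B$ and gives $\mathbb E_\nu[\phi_\alpha]\le\mathbb E_\nu[\ell_x]+\alpha S(\nu)+N\delta'$. Thus

$$D(x)\le\mathrm{Obj}_\alpha(x)\le\min_{\mathcal B}\Phi_\alpha\le D(x)+N\delta' .$$

Letting $\delta'\to0$ proves (2). ∎

**Proof of Proposition 2.** Round the diagonal of an $LDL^\top$ factorization of $\Lambda^{-1}$ to rational squares. This gives a rational matrix $E$ with $Q/2\le\|Ez\|^2\le Q$. Let $\ell^*=\max_\Pi\ell$.

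Take the levels $\tau=\delta',2\delta',4\delta',\dots$, up to the first one that exceeds the range of $\ell$ on $\Pi$. For each level, apply Theorem 1(i) to

$$\{Ez(\pi):\ \pi\in\Pi,\ \ell(\pi)\ge\ell^*-\tau\}.$$

Repeat each call and keep the longest point, which makes failure exponentially unlikely. Among the preimages found, return the one with the largest value of $\ell+\alpha^2Q$.

Let $\pi^*$ maximize $\ell+Q$, and put $\tau^*=\ell^*-\ell(\pi^*)$. Since $\max(\ell+Q)\ge\ell^*$, we have $Q(\pi^*)\ge\tau^*$. Some level satisfies $\tau^*\le\tau\le2\tau^*+\delta'$. The point $\pi$ found at that level has $Q(\pi)\ge Q(\pi^*)/(2\alpha_0^2)$. Consequently,

$$\ell(\pi)+\alpha^2Q(\pi)\ge\ell^*-2\tau^*-\delta'+2Q(\pi^*)\ge\ell(\pi^*)+Q(\pi^*)-\delta' .\qquad∎$$

**Proof of Theorem 2.** Take $\alpha$ from Proposition 2 and put $\delta'=\delta/(N+2)$. Run the central-cut ellipsoid method (Grötschel et al. 1988) on $\Theta=\mathcal X\times\mathcal B$, within its affine hull. A center outside $\Theta$ is cut off by a separating hyperplane. At a center $\theta_t\in\Theta$, Proposition 2 gives $\pi_t$ with

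$$\phi_\alpha(\theta_t;\pi_t)\ge\Phi_1(\theta_t)-\delta' .\tag{8}$$

We then cut with the gradient of the convex function $\phi_\alpha(\cdot;\pi_t)$. There will be polynomially many calls, so all of them succeed with probability at least $2/3$.

Let $\theta^*$ minimize $\Phi_\alpha$ on $\Theta$, and put $\Theta'=\theta^*+\kappa(\Theta-\theta^*)$. On $\Theta$ we have $|\Phi_\alpha|\le2^{\mathrm{poly}}$. By convexity, some $\kappa=2^{-\mathrm{poly}}$ gives $\Phi_\alpha\le\Phi_\alpha(\theta^*)+\delta'$ on $\Theta'$. The volume of $\Theta'$ is at least $2^{-\mathrm{poly}}$.

After polynomially many steps, the ellipsoid has smaller volume than $\Theta'$. Some gradient cut has then removed a point $\theta'\in\Theta'$. If a gradient vanishes earlier, we stop and take $\theta'=\theta^*$. At the step in question, convexity and Proposition 1 give

$$\phi_\alpha(\theta_t;\pi_t)\le\phi_\alpha(\theta';\pi_t)\le\Phi_\alpha(\theta')\le\mathrm{OPT}_\alpha+(N+1)\delta' .$$

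Choose the visited center with the smallest value of $\phi_\alpha(\theta_t;\pi_t)$. Return its component $x$, and let $U$ be that value plus $\delta'$. Then $U\le\mathrm{OPT}_\alpha+\delta$. By Proposition 1 and (8), $\mathrm{Obj}_1(x)\le\Phi_1(\theta_t)\le U$. The last claim follows from Lemma 1. ∎

### A.2. Proofs for the Lower Bounds

We use two published results.

**Fact 1** (Calabro et al. 2008, with the sparsification lemma of Impagliazzo et al. 2001). Under Assumption 2, no randomized algorithm running in time $2^{o(n)}$ decides satisfiability of 3CNF formulas that have $n$ clauses and at most one satisfying assignment.

**Fact 2** (Dinur 2007). There are $\eta>0$ and a polynomial-time map from 3CNF formulas with at most $n$ clauses to 3CNF formulas with at most $m=n\,\mathrm{polylog}\,n$ clauses. It preserves satisfiability and sends unsatisfiable formulas to $\eta$-unsatisfiable ones.

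By repeating clauses and halving $\eta$, we may assume that every output has exactly $m$ clauses.

**Proof of Proposition 3.**

*Construction.* Put $K=\lceil m^{1/3}\rceil$ and $t=\lceil4m/(\eta K)\rceil=O(m^{2/3})$. Form $J$ independent *blocks*, each consisting of $t$ clauses drawn uniformly with replacement. A *label* of a block is an assignment to the variables in its clauses. For each block $j$ and each of its at most $8^t$ labels $\lambda$, draw an independent uniform sign vector $\zeta_{j,\lambda}\in\mathbb R^J$.

A *local system* assigns to every set of at most $m^{4/5}$ variables a probability distribution on its assignments. The distributions must agree under marginalization. They must also give probability zero to assignments that violate a clause contained in the set. Local systems form a polytope of description size $2^{O(m^{4/5}\log m)}$.

For a local system, let $p_j$ be its distribution on the labels of block $j$, and set

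$$w=(w_1,\dots,w_J),\qquad w_j=\sum_\lambda p_j(\lambda)\,\zeta_{j,\lambda}.$$

Let $P_\psi\subseteq[-1,1]^N$ be the set of all such $w$. A satisfying assignment defines a local system of point masses, which proves (i).

*Two likely events.* Fix $K$ blocks and a set of at least $\eta m/2$ clauses. The blocks miss this set with probability at most $e^{-\eta tK/2}\le e^{-2m}$. There are at most $J^K2^m$ such choices, and $J^K=e^{o(m)}$. Hence, except with probability $e^{-m}$,

$$\text{any }K\text{ blocks leave fewer than }\eta m/2\text{ clauses uncovered.}\tag{9}$$

The conclusion of Lemma 2, in dimension $J$, holds for the vectors of every block except with probability $J\,10^{-J}$. For large $m$, both events hold with probability at least $1-2^{-m}$. Assume that they do, and that $\psi$ is $\eta$-unsatisfiable.

*Heavy labels have little mass.* Fix a local system. Call a label $\lambda$ of block $j$ *heavy* if $p_j(\lambda)>1/J$. Let $\beta_j$ be the total probability of the heavy labels of block $j$. We claim that

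$$\sum_j\beta_j<K.\tag{10}$$

There are at most $J^2$ heavy labels. The *conflict set* of two of them consists of all clauses of $\psi$ that contain a variable to which they give different values. Call the pair *far* if this set has at least $\eta m/K^2$ clauses.

A random sample of $\lceil5K^2\ln J/\eta\rceil$ clauses misses the conflict set of a given far pair with probability at most $J^{-5}$. There are at most $J^4$ pairs, so some sample meets the conflict sets of all far pairs. Let $\mathcal V$ be the set of variables in that sample. Then every far pair disagrees on a variable of $\mathcal V$. Moreover,

$$|\mathcal V|+3t=O(m^{2/3+1/10})\le m^{4/5}.$$

Draw an assignment $z$ from the local distribution on $\mathcal V$. Let $E_j$ be the event that $z$ agrees with some heavy label of block $j$ on their common variables. The local system includes a joint distribution on $\mathcal V$ and the variables of block $j$. Under that distribution, $E_j$ occurs whenever the label of block $j$ is heavy. Hence $\Pr(E_j)\ge\beta_j$.

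Suppose that (10) fails. Then some $z$ lies in at least $K$ of the events. This gives heavy labels of $K$ distinct blocks that all agree with $z$. No two of them disagree on $\mathcal V$, so no two are far. Their conflict sets therefore contain at most $\binom K2\eta m/K^2\le\eta m/2$ clauses in total.

Give each variable a value assigned by one of these labels, or an arbitrary value if none defines it. Heavy labels have positive probability, so they satisfy the clauses of their blocks. The assignment thus satisfies every covered clause outside the conflict sets. By (9), it violates fewer than $\eta m$ clauses. This contradiction proves (10).

*The radius.* Split $w_j$ into its heavy and remaining parts, and apply Lemma 2 to the latter. This gives $\|w_j\|\le\beta_j\sqrt J+2\sqrt{\ln(30\cdot8^t)}$. By (10) and $\beta_j\le1$,

$$\|w\|^2\le2JK+8J\ln(30\cdot8^t)=O(m^{2/3}J)\le mJ .\qquad∎$$

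**Proof of Proposition 4.** We have $F(x,0)=0$, so $V_0=0$. For every $i$,

$$\rho(P_i)\|d\|-N(1+x_i)\le\frac{\rho(P_i)^2\|d\|^2}{4N(1+x_i)} .$$

Taking the maximum over $i$ and then expectations proves the upper bound.

Suppose that $P_i$ contains a sign vector $a$, and put $\tau=2(1+x_i)$. With probability $\tau^{-2}$, let $\tilde d$ be uniform on the $2N$ points $\pm\tau\,h_j\circ a$. Otherwise let $\tilde d=0$. This distribution has mean zero and covariance $I$. At each nonzero point, $F\ge\tau N-N(1+x_i)=N(1+x_i)$. The expected cost is therefore at least $N/(4(1+x_i))$. ∎

**Proof of Theorem 3 and Theorem 1(ii).** Take $\mu=0$, $R=I$ and $\delta=1$, so that Proposition 4 applies. Let $\varphi$ be a formula as in Fact 1. Take $m$ from Fact 2, and $J,N$ from Proposition 3. Since $m\le\log^{10}J=2^{-10}\log^{10}N$, we have

$$\gamma\,mJ\le N/1024.\tag{11}$$

We use the cost (3) with at most $J$ polytopes from Proposition 3. It has the form (1). Indeed, $\Pi$ is the convex hull of the origin and the sets $\{(-N,-Ne_i,\pm h_j\circ w):w\in P_i\}$, where $e_i$ is a unit vector. Following Balas (1998), describe this hull by one scaled copy of the local system for each set, with nonnegative scales summing to at most one. An empty $P_i$ forces its scales to be zero. The instance has size $2^{O(m^{4/5}\log m)}$, which is at most $2^{\log^9N}$ for large $m$. A polynomial-time algorithm runs on it in time $2^{o(n)}$.

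*Estimates and radii.* Apply Fact 2 and Proposition 3 to $\varphi$. Use the single resulting polytope $P_\psi$, with $\mathcal X=\{0\}$. If $\varphi$ is satisfiable, then $\mathrm{OPT}_1\ge N/4$. Otherwise, with high probability, $\mathrm{OPT}_1\le mJ/4$. By (11), a $\gamma$-approximate estimate is then at most $N/4096+1$. Such an estimate decides $\varphi$, contradicting Fact 1.

Likewise, the squared radius of $\operatorname{conv}(\{0\}\cup P_\psi)$ is $N$ in the first case and at most $mJ$ in the second. By (11), an approximation of the radius within $\sqrt\gamma$ separates the cases. This proves Theorem 1(ii).

*Decisions.* We fix the variables of $\varphi$ one at a time. We maintain a list of at most $J/2$ partial assignments, starting with the empty one. If $\varphi$ has a solution, the list should contain its prefix.

In each round, extend every listed assignment in both ways. This gives at most $J$ restrictions of $\varphi$, of which at most one is satisfiable. Apply Fact 2 and Proposition 3 to each restriction. Form (3) with

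$$\mathcal X=\Big\{x\ge0:\ \sum_ix_i\le J\Big\}.$$

Suppose that restriction $i^*$ is satisfiable. Except with probability $J2^{-m}$, all other polytopes have squared radius at most $mJ$. The decision $x=Je_{i^*}$ then shows that $\mathrm{OPT}_1\le mJ/4$. By Proposition 4 and (11), every $\gamma$-approximate decision satisfies

$$\frac N{4(1+x_{i^*})}\le\frac N{4096}+1 .$$

For large $N$, this forces $x_{i^*}\ge4$. On the other hand, a feasible decision has at most $J/4$ coordinates that are at least four.

Run the supposed algorithm $n$ times, replacing any infeasible output by zero. Keep the indices with $x_i\ge4$ in at least half of the runs. At most $J/2$ indices survive. By Hoeffding's inequality, $i^*$ survives except with probability $e^{-\Omega(n)}$.

After at most $3n$ rounds, test every listed assignment. This decides $\varphi$ with high probability in time $2^{o(n)}$, contradicting Fact 1. ∎

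### A.3. Proof for Large Markets

**Proof of Theorem 4.** Let $\bar p$ be the largest entry of $p$ divided by the smallest positive entry of $A$ and $H$. Define

$$\mathcal D=\{(u,w):\ A^\top u+H^\top w\ge p,\ \ 0\le u,w\le\bar p\}.$$

Truncating a dual solution at $\bar p$ preserves feasibility. So for $x,d\ge0$, the cost equals $\max_{\mathcal D}\{(c-u)^\top x-w^\top d\}$. Using this formula for all $d\in\mathbb R^N$ gives an instance of (1). Write $\mathrm{OPT}_{\alpha,k}$ for its value at scale $k$ under Assumption 1(a). Removing the support constraint can only raise the worst-case cost of a decision.

For a distribution $\nu$ on the vertices of $\mathcal D$, put

$$v(\nu)=\min_{x\in\mathcal X(b)}\mathbb E_\nu\big[(c-u)^\top x-w^\top\mu\big],\qquad S(\nu)=\sum_j\sigma_j\sqrt{\operatorname{Var}_\nu(w_j)} .$$

The function $S$ is concave. By (2) and the minimax theorem,

$$\mathrm{OPT}_{\alpha,k}=\max_\nu\{k\,v(\nu)+\alpha k^{s/2}S(\nu)\}.\tag{12}$$

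In particular, $V=\max_\nu v(\nu)$. Define $\Gamma=\max\{S(\nu):v(\nu)=V\}$.

*Lower estimate.* Equation (12) gives $\mathrm{OPT}_{1,k}\ge kV+\Gamma k^{s/2}$. Apply the construction in the proof of Proposition 1 to a $\nu$ attaining $\Gamma$. It yields the demand $k\mu+k^{s/2}R\xi$, where $\xi$ is bounded and does not depend on $k$. Under this demand, every decision has expected cost at least $kV+\Gamma k^{s/2}$. The demand is nonnegative for large $k$, so the same lower bound then holds for $\mathrm{OPT}^+_k$.

*Upper estimate.* Consider the polytope $\{(\nu,\tau):\tau_0\le\tau\le v(\nu)\}$, where $\tau_0$ is a lower bound on $v$ of polynomial bit length. Apart from $\nu\ge0$, its constraints involve $\nu$ only through its total mass and its mean. Each vertex therefore has at most $\dim x+N+2$ nonzero weights. These weights and $\tau$ solve a nonsingular system of polynomial order, with coefficients built from $\tau_0$ and from vertices of $\mathcal D$ and $\mathcal X(b)$.

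The nonzero coordinates of every vertex thus have polynomial bit length. Hence every vertex has either $\tau=V$ or $\tau\le V-1/C_0$, where $\log C_0$ is polynomial. Expressing $(\nu,v(\nu))$ through vertices gives

$$\nu=(1-\kappa)\nu^*+\kappa\nu',\qquad v(\nu^*)=V,\qquad v(\nu)\le V-\kappa/C_0$$

for some $\kappa\in[0,1]$. Centering $w_j$ at its mean under $\nu^*$ shows that $\operatorname{Var}_\nu(w_j)\le\operatorname{Var}_{\nu^*}(w_j)+\kappa\bar p^2$. Thus $S(\nu)\le\Gamma+\sqrt\kappa\,\bar p\|\sigma\|_1$. Substituting into (12) and maximizing over $\kappa$ yields

$$\mathrm{OPT}_{\alpha,k}\le kV+\alpha\Gamma k^{s/2}+C\alpha^2k^{s-1},\qquad C=1+C_0\bar p^2\|\sigma\|_1^2/4 .$$

Taking $\alpha=1$ proves (i), and Theorem 2 proves (ii).

The constant $\Gamma$ does not depend on $s$. To estimate it, take $s=1$ and a perfect square $k$ with $\sqrt k\ge1+C\alpha^2/\delta$. Such a $k$ can be chosen with polynomial bit length. The output $U$ of Theorem 2 then satisfies $(U-kV)/\sqrt k\in[\Gamma,\alpha\Gamma+\delta]$.

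*Hardness.* Let $P=\operatorname{conv}(\{0\}\cup P_\psi\cup-P_\psi)$. As in the proof of Theorem 3, $P$ is the image under a linear map $E$ of a bounded set defined by $u\ge0$ and linear equations. After adding a slack variable, we may assume that one equation fixes $\mathbf 1^\top u$ at a positive value.

Append the equations $w_j-(Eu)_j=1$ for $j=1,\dots,N$. They imply $w\ge0$. Add a large multiple of the equation for $\mathbf 1^\top u$ to every other equation, so that all coefficients are nonnegative and all right-hand sides are positive. Finally, add a variable $w_0$ to each equation that contains no $w_j$. The system now reads $A^\top u+H^\top w=p$, with nonnegative data and one nonzero entry in each column of $H$.

Take $c=0$, $G=I$ and $b=A\mathbf 1$. Take $\mu=H\mathbf 1+e_0$, $\sigma_0=0$, and $\sigma_j=1$ for $j\ge1$. Then $v(\nu)=-\mathbb E_\nu[b^\top u+\mu^\top w]$. On $\mathcal D$,

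$$b^\top u+\mu^\top w=\mathbf 1^\top(A^\top u+H^\top w)+w_0\ge\mathbf 1^\top p .$$

Equality holds exactly when all the equations hold and $w_0=0$. The bounds by $\bar p$ are then automatic. So $v(\nu)=V$ exactly when $\nu$ is supported on this face of $\mathcal D$. The projection of the face on $(w_1,\dots,w_N)$ is $\mathbf 1+P$.

Spreading a distribution onto vertices cannot reduce a variance. Hence $\Gamma$ is the largest sum of coordinate standard deviations over all distributions on $P$.

If $\psi$ is satisfiable, then $P$ contains two opposite sign vectors, and $\Gamma\ge N$. If $\psi$ is $\eta$-unsatisfiable, then with high probability the Cauchy–Schwarz inequality gives

$$\Gamma\le\sqrt N\rho(P)\le\sqrt{NmJ}\le\frac{N\log^5N}{32\,N^{1/4}} .$$

The instance has $N+1$ demands. An estimate within $(N+1)^{1/4}/\log^5(N+1)$, with $\delta=1$, separates the two cases. This contradicts Facts 1 and 2. ∎

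### A.4. Proof for Wasserstein Ambiguity Sets

**Proof of Theorem 5.** Let the samples be $\hat d_1,\dots,\hat d_n$. We may assume $\varepsilon>0$. For a Lipschitz loss $f$, strong duality (Gao and Kleywegt 2023) gives the worst-case expectation at radius $\varepsilon$ as

$$\inf_{\lambda>0}\Big\{\lambda\varepsilon^2+\frac1n\sum_{i=1}^n\sup_d\big(f(d)-\lambda\|d-\hat d_i\|^2\big)\Big\}.$$

Apply this to (1) at radius $\alpha\varepsilon$ and rescale $\lambda$. We obtain $\mathrm{Obj}_\alpha(x)=\inf_{\lambda>0}\Phi_\alpha(x,\lambda)$, where

$$\Phi_\alpha(x,\lambda)=\lambda+\frac1n\sum_{i=1}^n\max_{(r,u,w)\in\Pi}\Big\{r+u^\top x+w^\top\hat d_i+\frac{\alpha^2\varepsilon^2\|w\|^2}{4\lambda}\Big\}.$$

Let $\bar w\ge1$ bound $\|w\|$ on $\Pi$. The function $\Phi_\alpha-\lambda$ is nonincreasing in $\lambda$, and $\Phi_\alpha$ is nondecreasing for $\lambda\ge\alpha\varepsilon\bar w$. Restricting $\lambda$ to $[\delta',\alpha\varepsilon\bar w+\delta']$ therefore raises the infimum by at most $\delta'$.

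At a point $(x,\lambda)$, apply Proposition 2 to each of the $n$ maximizations. Substituting the returned points gives a convex minorant of $\Phi_\alpha$. Its value at $(x,\lambda)$ is at least $\Phi_1(x,\lambda)-\delta'$. This is property (8), so the ellipsoid argument of Theorem 2 applies with $\delta'=\delta/3$.

For hardness, take one sample at zero and $\varepsilon=\sqrt N$. Then $\mathcal A_1$ consists of all distributions with $\mathbb E\|\tilde d\|^2\le N$. Proposition 4 applies, and the proof of Theorem 3 is unchanged. ∎
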